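# Discovering dynamic hierarchies online: exact competitive ratios for agony

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy in a temporal directed network can be found by placing the vertices on $k$ levels at each time stamp, paying agony for edges that do not point forward and a fluctuation penalty for rank changes. The known solver needs the whole network, so the rank it gives a vertex today may depend on the edges of tomorrow. We ask how much is lost if each ranking must be published before the later edges are seen.

For every $k\ge2$ we determine the best competitive ratio that holds for all network sizes. It is exactly $2k-1$ for deterministic algorithms, and exactly $k$ for randomized algorithms against an oblivious adversary. If every snapshot can be, and must be, ranked with zero agony, it is exactly $k-1$, with or without randomization. Even with unlimited levels, no online algorithm achieves a ratio below $\lfloor (k-1)/2\rfloor$ against the $k$-level optimum for all network sizes. Our algorithms maintain a flow online, and our lower bounds are built from coalescing random walks.

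## 1 Introduction

Directed interactions, such as games won or messages answered, often reveal a hierarchy among the participants. Agony [11, 14] measures how well a ranking $r$ explains them: an edge $(u,v)$ is charged $\max(0,r(u)-r(v)+1)$. For temporal networks, Tatti [15] introduced FLUC-AGONY, in which the ranks lie in $\{0,\dots,k-1\}$ and may change over time at a price of $\lambda$ per unit. He showed that it is solvable in polynomial time.

This solution uses hindsight. Whether an upset is treated as noise or as the start of a decline depends on what happens afterwards. Anyone who publishes a ranking while the interactions are going on must decide without this information. We ask what the missing information is worth.

General results on online optimization give ratios that grow with the number of vertices $n$, namely $2k^n-1$ deterministically [7] and $O(n)$ with randomization [13]. We show that $n$ can be eliminated. The worst case over all network sizes depends only on the number of levels:

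| Variant | Deterministic | Randomized (oblivious adversary) |
|---|---|---|
| agony plus fluctuation | $2k-1$ | $k$ |
| fluctuation, zero agony required | $k-1$ | $k-1$ |

Each entry is both an upper and a lower bound, for every $k\ge 2$. The algorithms run in polynomial time, and need $O(k)$ time per edge if the edges arrive one at a time. The lower bounds use very large weighted networks, and we do not claim that they are tight for a fixed $n$.

Offline, the parameter $k$ is optional. Online it is essential: with $k=\infty$, every algorithm has ratio $\Omega(\sqrt{\log n})$.

Section 2 defines the problems and states the results. Section 3 relates agony to a flow, from which Section 4 derives the algorithms. Section 5 presents the lower bounds. We discuss related work in Section 6 and close in Section 7. The longer proofs are in the Appendix.

## 2 Preliminaries and problem definition

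A *temporal graph* $G=(V,E)$ has $n$ vertices and edges $(u,v,w,t)$, with $u\ne v$, weight $w>0$ and time stamp $t\in\{1,\dots,T\}$. The edges with time stamp $t$ form the *snapshot* $E_t$. A *rank assignment* $r$ is a sequence of rankings $r_t:V\to\{0,\dots,k-1\}$. Write $x_+=\max(x,0)$. The agony and the fluctuation of $r$ are

$$q(r)=\sum_{(u,v,w,t)\in E}w\,(r_t(u)-r_t(v)+1)_+,\qquad \mathit{fluc}(r)=\sum_{t=2}^T\sum_{v\in V}|r_t(v)-r_{t-1}(v)|.$$

FLUC-AGONY asks to minimize $\mathit{cost}(r)=q(r)+\lambda\,\mathit{fluc}(r)$. We denote the minimum by $\mathit{opt}(G)$. We also apply these formulas to real-valued ranks.

**Problem 1 (ONLINE-AGONY).** We are given $V$, $k$ and $\lambda>0$. For $t=1,2,\dots$, receive $E_t$ and then output $r_t$ irrevocably. Minimize $\mathit{cost}(r)$.

The second variant forbids agony altogether.

**Problem 2 (ONLINE-ZERO).** We are given $V$ and $k$, and are promised that every snapshot has a $k$-level ranking with zero agony. For $t=1,2,\dots$, receive $E_t$ and output such a ranking $r_t$. Minimize $\mathit{fluc}(r)$.

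We denote the offline optimum of Problem 2 by $\mathit{opt}_0(G)$.

**Definition 1.** An algorithm is *$\gamma$-competitive on $n$ vertices* if there is a constant $B$, possibly depending on $n$, $k$ and $\lambda$, such that on every $n$-vertex input its expected objective is at most $\gamma$ times the offline optimum plus $B$. The input does not depend on the coins of the algorithm. The algorithm is *$\gamma$-competitive* if this holds for every $n$.

**Theorem 1.** *Let $k\ge2$ and $\lambda>0$. The smallest $\gamma$ for which a $\gamma$-competitive algorithm exists is*

1. *$2k-1$ for ONLINE-AGONY with deterministic algorithms,*
2. *$k$ for ONLINE-AGONY with randomized algorithms,*
3. *$k-1$ for ONLINE-ZERO with either kind of algorithm.*

**Theorem 2.** *In either problem, let a randomized online algorithm use arbitrary integer ranks. If it is $\gamma$-competitive against the optimum with $k\ge3$ levels, then $\gamma\ge\lfloor (k-1)/2\rfloor$. If it is $\gamma$-competitive on $n$ vertices against the optimum with $k=\infty$, then $\gamma=\Omega(\sqrt{\log n})$.*

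## 3 Agony and flows with storage

Our algorithms need a lower bound on the optimum that can be maintained online.

For each vertex $v$ create the nodes $(v,0),\dots,(v,k)$, where $(v,j)$ has *height* $j$. We call $(v,0)$ a *source*, $(v,k)$ a *sink*, and the other $k-1$ nodes *slots*. For each edge $(u,v,w,t)$ create the $k$ *arcs*

$$(u,j)\to(v,j+1),\qquad j=0,\dots,k-1,$$

each with capacity $w$. Let $A_t$ be the collection of arcs created from $E_t$, and write $w(a)$ for the capacity of an arc $a$.

A *state* $x$ gives each slot a value in $[0,1]$, each source the value 1, and each sink the value 0. It defines the real ranks $r_x(v)=\sum_{j=1}^{k-1}x(v,j)$. For an arc $a$ from $z$ to $z'$, let $\Delta x(a)=x(z)-x(z')$. Summing $\Delta x$ over the arcs of an edge from $u$ to $v$ gives $r_x(u)-r_x(v)+1$. Hence

$$\text{the agony of } r_x \text{ on } E_t\ \le\ Q_t(x):=\sum_{a\in A_t}w(a)\,(\Delta x(a))_+ .\tag{1}$$

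The *unary state* of an integer ranking $r$ has $x(v,j)=1$ if $r(v)\ge j$, and $x(v,j)=0$ otherwise. For this state (1) is an equality, since the arc $(u,j)\to(v,j+1)$ has $\Delta x=1$ exactly when $r(v)\le j\le r(u)$.

**Definition 2.** A *stored flow* consists of values $f_t(a)\in[0,w(a)]$ for $a\in A_t$, such that the *loads* defined by $\ell_0(z)=0$ and

$$\ell_t(z)=\ell_{t-1}(z)+\sum_{a\text{ enters }z}f_t(a)-\sum_{a\text{ leaves }z}f_t(a)$$

lie in $[0,2\lambda]$ for every slot $z$ and every $t$.

Let $F_j$ be the total flow, over all time stamps, from height $j$ to height $j+1$. The final loads are non-negative, so

$$F_0\ge F_1\ge\dots\ge F_{k-1}.\tag{2}$$

Let $F_0(t)$ be the part of $F_0$ sent at time $t$. Collecting terms by node shows that every state $x$ satisfies

$$\sum_{a\in A_t}f_t(a)\,\Delta x(a)=F_0(t)-\sum_{\text{slots } z}x(z)\,(\ell_t(z)-\ell_{t-1}(z)).\tag{3}$$

**Proposition 1.** *Every stored flow satisfies $F_0\le \mathit{opt}(G)+2\lambda n(k-1)$. If $G$ is an input of ONLINE-ZERO, then $F_0\le\lambda\,\mathit{opt}_0(G)+2\lambda n(k-1)$ holds even when the arc capacities are dropped.*

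The proof is in Appendix A.1. It now suffices to build a stored flow online, together with rankings whose cost is a small multiple of $F_0$.

## 4 Solving the online problems

### 4.1 Deterministic algorithm

We keep a bit $x(z)$ for each slot, initially 0. At time $t$ we do the following.

(*i*) Choose a *maximal* $f_t$, that is, a flow that is feasible in Definition 2 and cannot be increased on any single arc.

(*ii*) Set $x(z)=1$ if $\ell_t(z)=2\lambda$, and $x(z)=0$ if $\ell_t(z)=0$. Leave the other bits unchanged.

(*iii*) Output $r_x$.

**Example 1.** Let $k=3$ and $\lambda=1$, and let the unit-weight edges $(u,v),(u,v),(v,u),(v,u)$ arrive one by one. The first two fill the slot $(v,1)$, and $v$ moves to rank 1. The third half fills both slots of $u$ and half empties $(v,1)$. No bit changes, so we pay an agony of 2. The fourth completes these transfers, after which $u$ has rank 2 and $v$ has rank 0.

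**Proposition 2.** *The output satisfies $q(r)\le kF_0$ and $\lambda\,\mathit{fluc}(r)\le(k-1)F_0$.*

*Proof.* After step (*ii*), a slot with bit 1 is not empty and a slot with bit 0 is not full. By maximality, every arc with $\Delta x(a)=1$ is therefore saturated. So $Q_t(x)\le\sum_a f_t(a)$, and (1) and (2) give the first claim.

Before each change of a bit from 0 to 1, the load of its slot rises from 0 to $2\lambda$. These rises take place in disjoint time intervals. Changes from 1 to 0 are no more numerous than changes from 0 to 1. Thus $\lambda$ times the number of changes of a bit is at most the total inflow of its slot. Summing over the slots gives $\lambda\,\mathit{fluc}(r)\le F_0+\dots+F_{k-2}\le(k-1)F_0$. ∎

By Proposition 1, the algorithm is $(2k-1)$-competitive.

For ONLINE-ZERO we run the same algorithm with $\lambda=1$ and no arc capacities. A maximal $f_t$ still exists, because the feasible flows form a compact set. Indeed, applying (3) to the unary state of a zero-agony ranking gives $F_0(t)\le2n(k-1)$, and the flow leaving the slots of any height exceeds the flow entering them by at most $2n$.

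No arc can now be saturated, so no arc has $\Delta x(a)=1$, and the agony is zero by (1). The fluctuation bound is unchanged, so the algorithm is $(k-1)$-competitive.

### 4.2 Randomized algorithm

Here the state is proportional to the load. Let $x_0$ be 0 on all slots, and let

$$x_t=\arg\min_x\ Q_t(x)+\lambda\|x-x_{t-1}\|_2^2 .$$

The minimum is over all real slot values, and the norm is taken over the slots. Clipping the values to $[0,1]$ increases neither term, so the unique minimizer is a state. We draw $\theta$ uniformly from $[0,1)$ once, and output $r_t(v)=\lfloor r_{x_t}(v)+\theta\rfloor$.

**Proposition 3.** *There is a stored flow with loads $\ell_t=2\lambda x_t$ for which $\mathbb E\,q(r)\le F_0$ and $\lambda\,\mathbb E\,\mathit{fluc}(r)\le(k-1)F_0$.*

The proof is in Appendix A.2. By Proposition 1 the algorithm is $k$-competitive, which completes the upper bounds of Theorem 1.

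As for the running time, both algorithms keep $O(nk)$ numbers between time stamps. A maximal flow is found by a linear program that maximizes $\sum_a f_t(a)$, and $x_t$ is found by a convex quadratic program. If $E_t$ is a single edge, its $k$ arcs share no node and can be handled separately, so an update takes $O(k)$ arithmetic operations.

## 5 Lower bounds

By scaling the weights we may assume that $\lambda=1$. Write $d=k-1$.

### 5.1 A random network

The network is made of *columns* of $d$ vertices. An offline solution places a column either on the levels $0,\dots,d-1$ or on the levels $1,\dots,d$. Each column follows a random walk on a path, and the two ends of the path demand opposite placements. With hindsight, a column needs to move only when its walk is about to cross the entire path.

Along the way we tie together columns that have different pasts, and give them a common future. The ties are free for the offline solution. An online algorithm, which can rely only on the past, must keep reconciling the tied columns.

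There are two versions of the network: the *plain* one, with $\kappa=k-1$, and the *pushed* one, with $\kappa=k$. Fix integers $h,L,R\ge1$, and set

$$N=\kappa h+1,\qquad M=(h+1)2^L.$$

There are *sites* $0,\dots,N$, of which $1,\dots,N-1$ are *inner*. Each site holds $M$ columns. A column $c$ has vertices $c_1,\dots,c_d$, and there are two further vertices $\alpha$ and $\omega$. The number of vertices does not depend on $R$.

Each column has a *label* $\eta\in\{0,\dots,h\}$. For $\xi=\pm1$, let $\eta\oplus\xi$ be $\eta+\xi$ clipped to $[0,h]$. A set of columns is *balanced* if all labels occur in it equally often.

Time consists of $R$ *phases* of $L$ steps. At the start of a phase, we divide the columns of each site into $2^L$ *groups* of size $h+1$, and label the columns of each group by $0,\dots,h$. A step has three parts. All choices not stated to be random follow a fixed rule.

- **Move.** At each site, a uniformly random half of the groups get the direction $\xi=+1$, and the other half get $\xi=-1$. A group at site $p$ goes to $p+\xi$, clipped to $[0,N]$.
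- **Relabel.** A column that lands on an inner site changes its label from $\eta$ to $\eta\oplus\xi$. The other labels do not change.
- **Merge.** Each site has received two halves. We pair the groups of one half with those of the other, and merge each pair.

The number of groups per site halves in each step, so $L$ steps are possible. Every site keeps $M$ columns.

The merged groups are balanced. This is clear at sites $0$ and $N$. At an inner site, the two merged groups had opposite directions, so their label counts are the same multiple of $(0,1,\dots,1,2)$ and of $(2,1,\dots,1,0)$.

After each step we issue a snapshot with the following edges.

(*i*) For each column $c$ at site $N$, add the path $\alpha\to c_1\to\dots\to c_d$. For each column $c$ at site 0, add the path $c_1\to\dots\to c_d\to\omega$. These edges have weight $d$.

(*ii*) Within each group at an inner site, match the columns with label 0 to the columns with label $h$. For each matched pair $(c,c')$, where $c$ has label 0, add the edges $c_j\to c'_{j+1}$ for $j=1,\dots,d-1$, with weight $1/h$.

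(*iii*) In the pushed version only, add $c_d\to\omega$ for each matched pair $(c,c')$ at a site $p\le h$, and add $\alpha\to c'_1$ for each matched pair at a site $p\ge N-h$. These edges have weight $1/h$.

Each inner site has $M/(h+1)$ matched pairs. The two ranges of sites in (*iii*) are disjoint, since $N\ge2h+1$ in the pushed version.

### 5.2 Randomized algorithms

The next two propositions are proved in Appendices A.3 and A.4.

**Proposition 4.** *There is a random offline assignment $r^*$ of the form $r_t^*(\alpha)=0$, $r_t^*(\omega)=d$, $r_t^*(c_j)=j-1+y_t(c)$, with $y_t(c)\in\{0,1\}$, such that*

$$\mathbb E\,\mathit{cost}(r^*)\le RM\Big(\frac Lh+(N+1)d\Big).$$

*In the plain version, $r^*$ always has zero agony.*

**Proposition 5.** *Every randomized online algorithm, even one with real ranks in $[0,d]$, satisfies*

$$\mathbb E\,\mathit{cost}(r)\ge RM\Big(\frac{\kappa L}{h+1}-2(N+1)d^2\Big)-nd.$$

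Suppose that such an algorithm has $\mathbb E\,\mathit{cost}(r)\le\gamma\,\mathbb E\,\mathit{cost}(r^*)+B$, where $\gamma\ge0$ and $B$ does not depend on $R$. Letting $R\to\infty$ gives

$$\gamma\ \ge\ \frac{\kappa L/(h+1)-2(N+1)d^2}{L/h+(N+1)d}.\tag{4}$$

The right side tends to $\kappa$ as first $L\to\infty$ and then $h\to\infty$. The pushed version therefore gives the lower bound $k$ for ONLINE-AGONY, and the plain version gives the lower bound $k-1$ for ONLINE-ZERO.

### 5.3 Deterministic algorithms

Against a deterministic algorithm we can repeat the violated edges of the plain network, with a tiny weight, until the algorithm gives in. Its fluctuation is then at least about $k-1$ times the optimum. The agony that it pays while resisting is at least about $k$ times the optimum, and the two costs add up.

**Proposition 6.** *A deterministic $\gamma$-competitive algorithm for ONLINE-AGONY has $\gamma\ge2k-1$. This holds even if every snapshot is a single edge.*

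The proof is in Appendix A.5, and it completes Theorem 1. Theorem 2 follows from a stretched copy of the plain network; see Appendix A.6.

## 6 Related work

Agony is due to Gupte et al. [11]. Tatti [14] handled weights and the level bound $k$ through a dual circulation problem, and later introduced the temporal variants [15]. Breitkopf et al. [8] study the parameterized complexity of the variant that limits the number of rank changes. All of this work is offline.

ONLINE-AGONY is a metrical task system with $k^n$ states, so the algorithm of Borodin, Linial and Saks [7] is $(2k^n-1)$-competitive. Its real-valued relaxation is a case of convex function chasing, for which Sellke [13] obtained the ratio $n+1$ in every $n$-dimensional normed space. With the rounding of Section 4.2, this gives a randomized ratio $O(n)$. Bhattacharya et al. [6] chase packing and covering constraints in $\ell_1$ with a ratio that depends on row sparsity rather than dimension, but their algorithm may violate the packing constraints slightly. We know of no earlier online analysis of agony itself.

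For $k=2$, agony separates over the vertices [8], and each vertex faces a two-state task system. In this case the values 3 and 2 of Theorem 1 are the known ratios for two-state and one-dimensional problems [1, 2, 5, 7]. The new content is the case $k\ge3$, in which the vertices interact.

Several of our tools are standard. The unary encoding is the usual reduction from convex labeling problems to minimum cut [12]. Maintaining a dual solution is the online primal–dual method [9]. An individual slot behaves like the classical algorithms for two states, and rounding with a common random shift is folklore. Always charging the current state of a deterministic algorithm, as in Proposition 6, goes back to [7]. Merging components to force recourse is familiar from online partitioning and recoloring [4, 10].

The closest lower bound in spirit is that of Tang and Zhang [16]. They show that 2 is the optimal ratio for online vertex cover under edge arrivals, using the blueprints of Assadi, Jiang and Xiang [3]. That line of work prompted our use of a random walk to hide the offline solution. Vertex cover decisions cannot be undone, whereas ranks can move back, and our proofs use no result about blueprints.

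## 7 Concluding remarks

We determined the worst-case value of hindsight in FLUC-AGONY. In our analysis, fluctuation accounts for $k-1$ in all three ratios. Agony adds $k$ for the deterministic algorithm, but only 1 for the randomized one. These are worst-case results, and we have not evaluated the algorithms on data.

Our lower-bound networks grow exponentially with the phase length. The best ratio as a joint function of $n$ and $k$ is not determined here, and for $k=\infty$ we prove only a lower bound. For an algorithm with unlimited levels that competes against $k$ levels, our results leave a gap of about a factor of two in the randomized ratio.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

Let $r$ be an offline assignment, and let $y_t$ be the unary state of $r_t$. The agony of $r$ on $E_t$ equals $Q_t(y_t)$, which is at least $\sum_a f_t(a)\Delta y_t(a)$. If $r$ has zero agony, this inequality needs no capacities, because then $\Delta y_t(a)\le0$ for every arc. By (3),

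$$F_0\le q(r)+\sum_z\sum_{t=1}^T y_t(z)\,(\ell_t(z)-\ell_{t-1}(z)).$$

Fix a slot $z$, and put $b_t=\ell_t(z)-\lambda\in[-\lambda,\lambda]$. Summation by parts turns the inner sum into

$$y_T(z)b_T-y_1(z)b_0-\sum_{t=1}^{T-1}b_t\,(y_{t+1}(z)-y_t(z))\ \le\ 2\lambda+\lambda\sum_{t=1}^{T-1}|y_{t+1}(z)-y_t(z)|.$$

Over all $n(k-1)$ slots, the absolute differences add up to $\mathit{fluc}(r)$. Hence $F_0\le\mathit{cost}(r)+2\lambda n(k-1)$, which gives both claims. ∎

### A.2 Proof of Proposition 3

The subgradient optimality condition for $x_t$ provides values $f_t(a)\in[0,w(a)]$ with two properties. First, $f_t(a)=w(a)$ if $\Delta x_t(a)>0$, and $f_t(a)=0$ if $\Delta x_t(a)<0$. Second, the inflow minus the outflow of each slot $z$ equals $2\lambda(x_t(z)-x_{t-1}(z))$. So $f$ is a stored flow with loads $2\lambda x_t$.

By the first property and (3),

$$Q_t(x_t)=F_0(t)-2\lambda\langle x_t,x_t-x_{t-1}\rangle\le F_0(t)-\lambda\big(\|x_t\|_2^2-\|x_{t-1}\|_2^2\big).$$

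Since $\|x_0\|_2=0$, summing over $t$ and using (1) bounds the agony of the real ranks $r_{x_t}$ by $F_0$.

By the second property, $\lambda|x_t(z)-x_{t-1}(z)|$ is at most half the sum of the inflow and the outflow of $z$ at time $t$. So $\lambda$ times the fluctuation of the real ranks is at most

$$\tfrac12\sum_{j=1}^{k-1}(F_{j-1}+F_j)\le(k-1)F_0.$$

Finally, the map $b\mapsto\lfloor b+\theta\rfloor$ is monotone, commutes with adding 1, and has expectation $b$. Therefore $\mathbb E(\lfloor b+\theta\rfloor-\lfloor b'+\theta\rfloor)_+=(b-b')_+$ for all reals $b,b'$, and rounding preserves both agony and fluctuation in expectation. The rounded ranks lie in $\{0,\dots,k-1\}$. ∎

### A.3 Proof of Proposition 4

Within each phase, we give a bit $y$ to every group, working backwards in time. The columns of a group share its bit.

After step $L$, a group at site $p$ draws $y=1$ with probability $p/N$, using a fresh coin. After an earlier step, a group has $y=0$ if it is at site 0, and $y=1$ if it is at site $N$. At an inner site, it inherits the bit of the group that contains it one step later.

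Given the construction so far, the next direction of a group is a fair coin. Backward induction therefore shows that a group at site $p$ has $y=1$ with conditional probability $p/N$.

*Agony.* Edges of type (*i*) point forward because of the bits at sites 0 and $N$. Edges of type (*ii*) point forward because both columns belong to the same group.

An edge of type (*iii*) at site $p\le h$ costs $y/h$, which is $p/(hN)$ in expectation. The other end is symmetric. The expected agony of one step of the pushed version is thus

$$2\cdot\frac M{h+1}\sum_{p=1}^h\frac p{hN}=\frac MN.$$

*Fluctuation.* Within a phase, a column can change its bit only when it leaves site 0 or site $N$. A column at site 0 moves to site 1 with probability $1/2$, and then has $y=1$ with probability $1/N$. Site $N$ is symmetric. A change costs $d$, so the expected fluctuation between consecutive steps is $Md/N$. Between two phases it is at most $(N+1)Md$.

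In both versions, the expected cost per step, apart from phase changes, is at most $M\kappa/N\le M/h$. The claim follows. ∎

### A.4 Proof of Proposition 5

Set $r_0\equiv0$, and charge the algorithm also for the move from $r_0$ to $r_1$. This adds at most $nd$. It remains to show that each phase, including the move into its first step, costs at least $M(\kappa L/(h+1)-2(N+1)d^2)$ in expectation.

*Step 1 (a linear bound on the fluctuation).* Define

$$\varphi(\eta)=\frac{2\eta}h-1,\qquad \psi(\eta)=\frac{\varphi(\eta\oplus1)+\varphi(\eta\oplus(-1))}2 .$$

Both functions take values in $[-1,1]$.

Fix a column $c$. Let $\xi_s$ be its direction in step $s$ of the phase. Let $\eta_s$ be its label and $S_s\in[0,d^2]$ the sum of its ranks after that step. The index 0 refers to the start of the phase. The fluctuation of the column in step $s$ is at least

$$\varphi(\eta_{s-1}\oplus\xi_s)\,(S_s-S_{s-1}).$$

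Since the algorithm is online, $\xi_s$ is a fair coin given $\eta_{s-1}$ and $S_{s-1}$. So

$$\mathbb E[\varphi(\eta_{s-1}\oplus\xi_s)S_{s-1}]=\mathbb E[\psi(\eta_{s-1})S_{s-1}].$$

Put $\mu_s=\varphi(\eta_{s-1}\oplus\xi_s)-\psi(\eta_s)$. The expected fluctuation of the column during the phase is then at least

$$\mathbb E\Big[\sum_{s=1}^L\mu_sS_s+\psi(\eta_L)S_L-\psi(\eta_0)S_0\Big]\ \ge\ \mathbb E\sum_{s=1}^L\mu_sS_s-2d^2 .$$

There are $(N+1)M$ columns. It therefore suffices to prove that, in every step and for every ranking $r$ with values in $[0,d]$,

$$(\text{agony of the snapshot})+\sum_c\mu(c)S(c)\ \ge\ \frac{\kappa M}{h+1}.\tag{5}$$

*Step 2 (inner sites).* At an inner site we have $\eta_s=\eta_{s-1}\oplus\xi_s$, so $\mu=\varphi(\eta_s)-\psi(\eta_s)$. This equals $1/h$ for label $h$, $-1/h$ for label 0, and 0 for the other labels.

A matched pair $(c,c')$, together with its edges of type (*ii*), thus contributes to (5) at least

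$$\frac1h\Big(S(c')-S(c)+\sum_{j=1}^{d-1}\big(r(c_j)-r(c'_{j+1})+1\big)\Big)=\frac{r(c'_1)-r(c_d)+d-1}h\ \ge\ -\frac1h .$$

If the pair has the edge $c_d\to\omega$, we may add $(r(c_d)-r(\omega)+1)/h$, which gives $(r(c'_1)-r(\omega)+d)/h\ge0$. If it has the edge $\alpha\to c'_1$, we similarly get $(r(\alpha)-r(c_d)+d)/h\ge0$.

The number of inner sites without edges of type (*iii*) is $dh$ in the plain version and $(d-1)h$ in the pushed version. In both cases it equals $(2d-\kappa)h$. So the inner sites contribute at least $-(2d-\kappa)M/(h+1)$.

*Step 3 (the two ends).* Define

$$\delta(\eta)=\frac{\varphi(\eta\oplus1)-\varphi(\eta\oplus(-1))}2\in[0,1].$$

Telescoping gives $\sum_{\eta=0}^h\delta(\eta)=2$. A column at site $N$ had direction $+1$ and kept its label $\eta$, so it has $\mu=\delta(\eta)$. Likewise, a column at site 0 has $\mu=-\delta(\eta)$. By balance, the values of $\delta$ sum to $2M/(h+1)$ at each of these two sites.

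Let $P$ be the unweighted agony of the path of type (*i*) of a column, so that the path costs $dP$.

At site $N$ we have $r(c_j)\ge r(\alpha)+j-P\ge j-P$. Since $0\le\delta\le1$, this gives

$$\delta S+dP\ \ge\ \delta\, d(d+1)/2.$$

At site 0 we have $r(c_j)\le r(\omega)-(d+1-j)+P\le j-1+P$, which gives

$$-\delta S+dP\ \ge\ -\delta\, d(d-1)/2.$$

The two ends therefore contribute at least $2dM/(h+1)$. Adding the bound of Step 2 proves (5). ∎

### A.5 Proof of Proposition 6

Let $\mathcal A$ be deterministic and $\gamma$-competitive on inputs whose snapshots are single edges. As $k<2k-1$, we may assume $\gamma\ge k$. Fix $\varepsilon\in(0,1)$ and the parameters $h,L$ of the plain network. Let $B$ be the additive constant of $\mathcal A$ on its vertex set.

*Step 1 (simulation).* Given an outcome $G$ of the plain network, we build an input $G'$ for $\mathcal A$. Each snapshot of $G'$ is one edge of weight $\varepsilon$.

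We first present the first edge of $E_1$. Then, for $t=1,2,\dots$, as long as the current ranking of $\mathcal A$ has positive agony on some edge of $E_t$, we present the first such edge. Let $\rho_t$ be the ranking of $\mathcal A$ when this loop stops.

Every prefix of $G'$ has optimum at most $\mathit{opt}_0(G)$, because a zero-agony assignment for $G$ can be replayed on it. So the cost of $\mathcal A$ never exceeds $\gamma\,\mathit{opt}_0(G)+B$. Each presented edge after the first either makes $\mathcal A$ change its ranking or costs it at least $\varepsilon$. Hence all loops stop, and $\rho$ is an online zero-agony assignment for $G$.

*Step 2 (static solutions).* Let $G'$ have $m$ edges. Put $\alpha$ in layer 0, every $c_j$ in layer $j$, and $\omega$ in layer $k$. Every edge leads from some layer $i$ to layer $i+1$, where $0\le i\le k-1$.

For a fixed $i$, give layer $j$ the rank $j$ if $j\le i$, and the rank $j-1$ otherwise. This constant assignment uses $k$ levels. It pays $\varepsilon$ for each edge leaving layer $i$, and nothing else. Averaging over $i$ gives

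$$k\cdot\mathit{opt}(G')\le\varepsilon m.$$

*Step 3 (adding the costs).* Let $D$ be the fluctuation of $\mathcal A$ on $G'$. At most $D+1$ of the edges cause it less than $\varepsilon$ agony. So

$$\gamma\,\mathit{opt}(G')+B\ \ge\ \varepsilon(m-D-1)+D\ \ge\ k\,\mathit{opt}(G')+(1-\varepsilon)D-\varepsilon .$$

We have $\mathit{cost}(\rho)=\mathit{fluc}(\rho)\le D$ and $\mathit{opt}(G')\le\mathit{opt}_0(G)\le\mathit{cost}(r^*)$. Therefore

$$\mathit{cost}(\rho)\le\frac{\gamma-k}{1-\varepsilon}\,\mathit{cost}(r^*)+\frac{B+\varepsilon}{1-\varepsilon}.$$

Thus (4) applies to $\rho$ for all $h$ and $L$, and gives $(\gamma-k)/(1-\varepsilon)\ge k-1$. Letting $\varepsilon\to0$ proves the claim. ∎

### A.6 Proof of Theorem 2

Take any $d\ge1$, and let $G$ be the plain network for $d+1$ levels, so that $\kappa=d$. Let $K$ be the number of its column vertices.

*Step 1 (stretching).* Form $G^+$ by replacing $\alpha$ and $\omega$ with $K$ *anchors* $\beta_1,\dots,\beta_K$. An edge $\alpha\to c_1$ of weight $w$ becomes the $K$ edges $\beta_i\to c_1$, each of weight $w/K$. An edge $c_d\to\omega$ becomes the $K$ edges $c_d\to\beta_i$ in the same way.

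Give the anchors the rank $d$, and give $c_j$ the rank $j-1+(d+1)y_t(c)$, with $y$ from Proposition 4. This assignment for $G^+$ uses $2d+1$ levels, has zero agony, and costs $(d+1)\,\mathit{cost}(r^*)$.

*Step 2 (shrinking an online solution).* Let $r$ be an online assignment for $G^+$ with arbitrary integer ranks. At each time stamp, let $\bar\beta$ be the mean rank of the anchors, and let $x(c_j)$ be

$$1+\frac{r(c_j)-j-\bar\beta}{d+1}$$

clipped to $[0,1]$. Define an online assignment $r'$ for $G$, with ranks in $[0,d]$, by $r'(\alpha)=0$, $r'(\omega)=d$ and $r'(c_j)=j-1+x(c_j)$.

Under $r'$, the unweighted agonies of the edges $c_j\to c'_{j+1}$ (possibly with $c'=c$), $\alpha\to c_1$ and $c_d\to\omega$ are, respectively,

$$\begin{aligned}
(x(c_j)-x(c'_{j+1}))_+&\le(r(c_j)-r(c'_{j+1})+1)_+/(d+1),\\
1-x(c_1)&\le(\bar\beta-r(c_1)+1)_+/(d+1),\\
x(c_d)&\le(r(c_d)-\bar\beta+1)_+/(d+1).
\end{aligned}$$

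By convexity, each of the last two numerators is at most the mean unweighted agony of the $K$ corresponding anchor edges. So $q(r')\le q(r)/(d+1)$.

The movement of $\bar\beta$ affects $K$ column vertices, and $K$ times this movement is at most the total movement of the anchors. So $\mathit{fluc}(r')\le\mathit{fluc}(r)/(d+1)$ as well.

*Step 3 (conclusion).* Suppose that $r$ is $\gamma$-competitive on the vertex set of $G^+$, against an optimum with at least $2d+1$ levels. Steps 1 and 2 give

$$\mathbb E\,\mathit{cost}(r')\le\gamma\,\mathbb E\,\mathit{cost}(r^*)+B/(d+1).$$

Hence $\gamma$ satisfies (4) with $\kappa=d$.

For the first claim, take $d=\lfloor(k-1)/2\rfloor$, and let $L\to\infty$ and then $h\to\infty$.

For the second claim, take $h=1$ and $L=24d^2$. Then $N+1=d+2\le3d$, and (4) gives

$$\gamma\ge\frac{12d^3-6d^3}{24d^2+3d^2}=\frac{2d}9 .$$

The network $G^+$ has $2K=4d(d+2)2^{24d^2}$ vertices. Choose the largest $d$ for which this is at most $n$, and add isolated vertices to reach $n$. Then $d=\Theta(\sqrt{\log n})$, so $\gamma=\Omega(\sqrt{\log n})$. ∎
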